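\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{times,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rf}{r_{\mathrm{fix}}}
\newcommand{\ra}{r_{\mathrm{ad}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Near-Optimal Subsampling for Two-Sample Testing\\ in Well-Conditioned Low-Rank Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
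\maketitle

\begin{abstract}
Subsampling makes it feasible to compare two large networks, but it has not been known how much of the networks a test must read. We answer this question, up to logarithmic factors, for generalized random dot product graphs on $n$ common vertices. We assume that the edge probabilities are at most $\rho$, that the nonzero eigenvalues are of order $n\rho$, and that $n\rho\ge n^a$ for a fixed $a>0$. Let $\delta$ be the Frobenius distance between the probability matrices divided by $n\rho$, and suppose that it lies between a polylogarithmic multiple of the full-data detection limit and a small constant. If the entries to be read are chosen in advance, the number needed is
\[
\rho^{-2}+\rho^{-3/2}\delta^{-2}+(n\rho^2\delta^4)^{-1}.
\]
If they can be chosen adaptively, it is
\[
\rho^{-3/2}\delta^{-1}+\rho^{-1}\delta^{-2}+n^{-1/2}\rho^{-2}\delta^{-2}+(n\rho^2\delta^4)^{-1}.
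\]
The existing guarantee for predictive subsampling requires $n/(\rho\delta^2)$ entries. We give tests that attain both rates and control the type I error in finite samples without a bootstrap. The adaptive lower bound rests on a simulation argument, which shows that only edges joining two previously discovered vertices are informative.
\end{abstract}

{\small\textbf{Keywords:} Hypothesis testing; Generalized random dot product graph model; Subsampling; Adaptive sampling; Minimax lower bounds.}

\section{Introduction}

Deciding whether two networks on the same vertices come from the same model is a basic task of network inference \citep{tang2017,ghoshdastidar2020,jin2024,bhadra2025}. The standard tests process both adjacency matrices in full, often hundreds of times within a bootstrap. This cost has motivated tests that work with part of the data \citep{chakraborty2025,kumar2026}.

Our starting point is the predictive subsampling method of \citet{kumar2026}. It embeds a random subgraph on $m$ anchor vertices and predicts every other latent position from the edges to the anchors. Let $\rho$ be the scale of the edge probabilities, and measure the difference between the models by $\delta=\|P^{(1)}-P^{(2)}\|_F/(n\rho)$. Their test \texttt{PredSubTest} reads of order $nm$ entries and is consistent when $\delta^2\gtrsim 1/(m\rho)$. This describes one trade-off between cost and accuracy. It does not say what the best trade-off is, or whether a sampling technique other than uniform vertex sampling can improve it.

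We settle both points, up to logarithmic factors, for well-conditioned low-rank models with $n\rho\ge n^a$. We charge a procedure for each adjacency entry that it reads, and we distinguish \emph{fixed} designs, which choose all entries beforehand, from \emph{adaptive} ones. Table~\ref{tab:rates} gives the answer. At a small constant distance, the necessary and sufficient budget is about $\rho^{-2}$ for fixed designs and about $\rho^{-3/2}$ for adaptive ones. Neither depends polynomially on $n$ at a given density.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
& & \multicolumn{2}{c}{Example: $\rho=n^{-1/2}$}\\
\cmidrule(lr){3-4}
Procedure & Entries needed to detect distance $\delta$ & $\delta$ constant & $\delta=n^{-1/4}$\\
\midrule
\texttt{PredSubTest} & $n\rho^{-1}\delta^{-2}$, if $\delta^2\gtrsim 1/(n\rho)$ & $n^{3/2}$ & $n^2$\\
Best fixed design & $\rho^{-2}+\rho^{-3/2}\delta^{-2}+(n\rho^2\delta^4)^{-1}$ & $n$ & $n^{5/4}$\\
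Best adaptive design & $\rho^{-3/2}\delta^{-1}+\rho^{-1}\delta^{-2}+n^{-1/2}\rho^{-2}\delta^{-2}+(n\rho^2\delta^4)^{-1}$ & $n^{3/4}$ & $n$\\
\bottomrule
\end{tabular}
\caption{Budgets up to logarithmic factors. The first row is the guarantee in Theorem~3 of \citet{kumar2026}. The other two are matching upper and lower bounds under the conditions of Corollary~\ref{cor}.}
\label{tab:rates}
\end{table}

The intuition is as follows. A change in a well-conditioned model shows up in weighted degree differences $\sum_j(A^{(1)}_{ij}-A^{(2)}_{ij})\varphi_j$, provided that the weights $\varphi_j$ are correlated with the latent positions. Thus prediction is needed only to supply crude weights. Moreover, $\varphi_j$ matters only where the networks disagree, which happens at a fraction of order $\rho$ of the pairs. A fixed design must pay for all the weights, whereas an adaptive one can locate the disagreements first. It can then obtain their weights by growing one snowball sample from them and another from an anchor. With $N$ entries each sample reaches about $N\rho$ vertices, and about $N^2\rho^3$ edges join the two. The number of usable edges is therefore
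\begin{equation}\label{eq:M}
M:=\min\{N\rho,\;N^2\rho^3\}.
\end{equation}

We make three contributions. First, we construct a fixed-design test and an adaptive test that attain the rates in Table~\ref{tab:rates}. Their level is valid for every independent-edge null model, whether or not it has low rank. Second, we prove lower bounds for all fixed and all adaptive procedures. The main step simulates an arbitrary adaptive procedure from an expected $O(1+M)$ informative random signs. Third, we show that the suboptimality of the existing guarantee is specific to the Frobenius norm. In the two-to-infinity norm, the guarantee for \texttt{PredSubTest} is optimal up to a logarithm, even among adaptive procedures.

In related work, minimax two-sample testing has been studied for fully observed networks \citep{ghoshdastidar2020,jin2024}. The closest result is that of \citet{brahma2026}, who test equality of the population subspaces. For fixed rank and $n\rho\gg\sqrt n$ they obtain the optimal squared separation $1/(\rho n^{3/2})$. Our rates reduce to this expression at the full budget, and it is the dependence on the budget that is new. Pair queries to a single network have been studied for community recovery \citep{yun2014}, link discovery \citep{giraud2019} and planted subgraph detection \citep{huleihel2021}. The quantity $\rho^{-3/2}$ is also the cost of finding a triangle adaptively in $G(n,\rho)$ \citep{conlon2019}.

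Several of our tools have precedents. The spectral weights are out-of-sample embeddings \citep{levin2021,kumar2026}. Searching from both ends is used in personalized PageRank estimation \citep{lofgren2016}. Combining sum and scan statistics is classical \citep{ingster2003}, and spreading a budget over dyadic scales is familiar in property testing \citep{goldreich2014}. The lower bounds build on the observation that an explored forest can be uninformative \citep{goldreich2002} and on the percolation representation of a noisy channel on a tree \citep{evans2000}. Here the explored graph may have many cycles, and we must bound how much they reveal.

Section~\ref{sec:method} describes the model and the tests, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limitations. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Notations}

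We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row. For $x,y\in\R^n$, let $\langle x,y\rangle_n:=n^{-1}\sum_ix_iy_i$ and $\|x\|_n^2:=\langle x,x\rangle_n$. For a set $S$, let $\avg_Sx:=|S|^{-1}\sum_{i\in S}x_i$. Products of vectors are entrywise. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n,\rho,\delta$ or the budget.

\subsection{Statistical framework}

Let $A^{(1)},A^{(2)}$ be adjacency matrices of simple undirected graphs on $V=\{1,\dots,n\}$. The \emph{entries} $A^{(g)}_{ij}$, for $g\in\{1,2\}$ and $i<j$, are independent $\mathrm{Bernoulli}(P^{(g)}_{ij})$ variables. We test
\[
H_0:P^{(1)}=P^{(2)}\quad\text{vs.}\quad H_1:P^{(1)}\neq P^{(2)},
\]
and write $\Delta:=P^{(1)}-P^{(2)}$, $D:=A^{(1)}-A^{(2)}$ and $\delta:=\|\Delta\|_F/(n\rho)$. Here $\rho\in(0,1]$ is a known bound on the edge probabilities. We also use a known constant $\gamma$ that bounds the conditioning (Assumption~\ref{ass2}), and set $d:=\lfloor\gamma^{-2}\rfloor$.

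A \emph{procedure with budget $N$} is a possibly randomized test that reads at most $N$ entries. It has a \emph{fixed design} if it chooses these entries before reading any of them. An \emph{adaptive} procedure may choose each entry using all previous answers. No restriction is placed on computation.

\subsection{Testing with weighted degree differences}

Fix a small constant $\varepsilon\le1/4$ and let $p:=\lfloor\varepsilon n\rfloor$. Order the vertices uniformly at random. The first $p$ form the \emph{anchor pool}, the next $p$ form the \emph{column pool} $U$, and the rest form the \emph{row pool} $R$. A \emph{feature} is a vector $\varphi\in[-1,1]^U$ determined by this ordering and by entries outside $R\times U$.

Both tests apply Algorithm~\ref{alg:block} to a family $\Phi$ of boundedly many features. Its sum statistic detects small changes in many rows. Its scan statistics detect larger changes in few rows, using blocks of similar area and different shapes.

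\begin{algorithm}[ht]
\caption{\texttt{BlockTest}}\label{alg:block}
\begin{algorithmic}[1]
\Require Features $\Phi$, integers $k_0\le n/2$ and $t_0\le p$, level $\alpha$
\State For $0\le s\le\lceil\log_2n\rceil$, set $k_s=\min\{2^sk_0,|R|\}$ and $t_s=\lfloor2^{-s}t_0\rfloor$. Discard those $s$ with $t_s=0$.
\State Independently draw uniform subsets $R_s\subset R$ and $U_s\subset U$ of sizes $k_s$ and $t_s$. Read both networks on every block $R_s\times U_s$.
\State For each $\varphi\in\Phi$, each $s$ and each $i\in R_s$, compute
\[
Z_{is}=\sum_{j\in U_s}D_{ij}\varphi_j,\qquad W_{is}=\sum_{j\in U_s}D_{ij}^2\varphi_j^2.
\]
\State (Scan) Reject if $Z_{is}^2>2W_{is}\log\bigl(4|\Phi|\sum_rk_r/\alpha\bigr)$ for some $\varphi$, $s$ and $i$.
\State (Sum) Reject if $\sum_{i\in R_0}(Z_{i0}^2-W_{i0})>\bigl(4|\Phi|\alpha^{-1}\sum_{i\in R_0}W_{i0}^2\bigr)^{1/2}$ for some $\varphi$.
\end{algorithmic}
\end{algorithm}

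The blocks contain at most $Ck_0t_0\log n$ entries. Call a column $j$ \emph{discordant} if $D_{ij}\ne0$ at some position $(i,j)$ of a block. The statistics involve $\varphi_j$ only at discordant columns.

\subsection{A fixed design}

Let $S$ consist of the first $m:=\lceil C_0\log n/\rho\rceil$ vertices of the anchor pool. For each network $g$, take $d$ orthonormal eigenvectors of the submatrix $A^{(g)}_S$ whose eigenvalues are largest in modulus. Each such eigenvector $\hat u$ defines a \emph{spectral feature}
\begin{equation}\label{eq:spec}
\varphi_j=\mathrm{clip}\Bigl(\frac{A^{(g)}_{j,S}\,\hat u}{\rho\sqrt m}\Bigr),\qquad j\in U,
\end{equation}
where $\mathrm{clip}$ is the projection onto $[-1,1]$. Up to scaling and clipping, these are the coordinates predicted by the method of \citet{kumar2026}.

The procedure \texttt{FixedTest} runs Algorithm~\ref{alg:block} with these $2d$ features and with
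\begin{equation}\label{eq:fixpar}
N'=c_0N/\log n,\qquad t_0=\min\{p,\lfloor\rho N'\rfloor\},\qquad k_0=\lfloor N'/t_0\rfloor,
\end{equation}
where $c_0$ is a small constant. Besides the blocks, it reads both networks on $S\times S$ and on $S\times\bigcup_sU_s$.

\subsection{Adaptive designs}

A simple adaptive variant, \texttt{TwoRoundTest}, first reads the blocks and $S\times S$, and then evaluates \eqref{eq:spec} only at the discordant columns. It uses $N'=c_0N/\log^2n$, $t_0=\min\{p,\lfloor N'\rfloor\}$ and $k_0=\lfloor N'/t_0\rfloor$.

Reading $S\times S$ already costs more than $\rho^{-2}$. To go below this cost we use different features. Suppose that $n\rho\ge n^a$, put $h:=\lceil2/a\rceil$ and $L:=2h$, and fix a small constant $\eta$. We may assume that $\rho\le\rho_0:=\eta^{4h+1}$. Otherwise we keep each observed edge independently with probability $\rho_0/\rho$ and work with $\rho_0$ in place of $\rho$. Set
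\[
M_0=c_0M,\qquad \nu=\min\{\sqrt{M_0/\rho},\ \eta^{2h+1}/\rho\}.
\]
From the start of the anchor pool take a constant number $q$ of \emph{roots}, followed by disjoint layers $V_1,\dots,V_L$ of sizes
\begin{equation}\label{eq:layers}
|V_\ell|=\lceil\nu^{1/h}/\rho\rceil\quad(\ell\le h),\qquad
|V_\ell|=\bigl\lceil(\eta/(\rho\nu))^{1/h}/\rho\bigr\rceil\quad(\ell>h).
\end{equation}
Let $V_{L+1}:=U$. For a root $v$ and a network $g$, let $J_0:=\{v\}$, and let $J_\ell$ be the set of vertices of $V_\ell$ with a neighbor in $J_{\ell-1}$. The corresponding \emph{snowball feature} is the indicator of $J_{L+1}$. Algorithm~\ref{alg:snow} evaluates it at the discordant columns without constructing $J_{h+1},\dots,J_{L+1}$.

\begin{algorithm}[ht]
\caption{\texttt{SnowballTest}}\label{alg:snow}
\begin{algorithmic}[1]
\State Set $N'=M_0/(\rho\log n)$, $t_0=\min\{p,\lfloor N'\rfloor\}$ and $k_0=\lfloor N'/t_0\rfloor$. Accept if $\min\{M_0,N'\}<1$.
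\State Read the blocks of Algorithm~\ref{alg:block}. Let $K_{L+1}$ be the set of discordant columns.
\For{each root $v$ and each network $g$}
\State For $\ell=1,\dots,h$, read $J_{\ell-1}\times V_\ell$ to obtain $J_\ell$.
\State For $\ell=L,\dots,h+1$, read $K_{\ell+1}\times V_\ell$. Let $K_\ell$ be the set of neighbors of $K_{\ell+1}$ in $V_\ell$.
\State Read $J_h\times K_{h+1}$.
\State For $j\in K_{L+1}$, set $\varphi_j=1$ if the edges read contain a path from $v$ through $V_1,\dots,V_L$ to $j$, and set $\varphi_j=0$ otherwise.
\EndFor
\State Complete Algorithm~\ref{alg:block} with these $2q$ features.
\end{algorithmic}
\end{algorithm}

Every path from $v$ through the layers to $j\in K_{L+1}$ passes through $J_1,\dots,J_h$ and $K_{h+1},\dots,K_L$. All its edges are therefore read, and the computed values are correct. Both adaptive procedures stop and accept $H_0$ if they are about to exceed the budget.

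\begin{remark}
\textbf{Computational complexity.} Apart from drawing the random subsets and computing the eigenvectors of two $m\times m$ matrices, the procedures use $O(N)$ arithmetic operations. \texttt{SnowballTest} needs no eigenvectors and can be run in $h+2$ rounds of queries. None of the procedures resamples the data.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

Fix $\gamma\in(0,1/40]$, and let $\cP$ be the class of symmetric $n\times n$ matrices $P$ that satisfy the following conditions.

\begin{assumption}\label{ass1}
$0\le P_{ij}\le\rho$ for all $i,j$.
\end{assumption}
\begin{assumption}\label{ass2}
Every nonzero eigenvalue of $P$ has modulus at least $\gamma n\rho$.
\end{assumption}

Since $\|P\|_F\le n\rho$, these conditions force the rank to be at most $d$. Thus $P$ defines a generalized random dot product graph \citep{rubin2022}, whose rank and signature need not be known. Assumptions~2 and~3 of \citet{kumar2026} imply ours with $\rho\asymp\rho_n$ and a suitable $\gamma$. Our lower bounds use only positive semidefinite matrices of rank two with entries in $[3\rho/8,5\rho/8]$, so they also apply under the assumptions of that paper.

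With $M$ as in \eqref{eq:M}, define
\[
\rf:=\frac1{N\rho^{3/2}}+\frac1{\rho\sqrt{nN}},\qquad \ra:=\frac1M+\frac1{\sqrt{Mn\rho}}.
\]

\subsection{Level and power of the proposed tests}

Fix $\alpha,\beta\in(0,1)$. We call a procedure \emph{valid} if it reads at most $N$ entries and rejects with probability at most $\alpha$ whenever $P^{(1)}=P^{(2)}$, even when this matrix is not in $\cP$. In the next two theorems, the tuning constants, the constant $C$ and the meaning of ``large $n$'' depend only on $\alpha,\beta,\gamma$ and, where it appears, $a$.

\begin{theorem}\label{thm:fixup}
Let $n$ be large and $C\rho^{-2}\log^2n\le N\le n^2$. Then \texttt{FixedTest} is valid, and it rejects with probability at least $1-\beta$ whenever $P^{(1)},P^{(2)}\in\cP$ and $\delta^2\ge C\rf\log^3n$.
\end{theorem}

\begin{theorem}\label{thm:adup}
Let $n$ be large and $1\le N\le n^2$.
\begin{itemize}
\item[(a)] If $n\rho\ge n^a$ for a fixed $a\in(0,1)$, then \texttt{SnowballTest} is valid, and it rejects with probability at least $1-\beta$ whenever $P^{(1)},P^{(2)}\in\cP$ and $\delta^2\ge C\ra\log^3n$.
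\item[(b)] If $N\ge C\rho^{-2}\log^2n$, then \texttt{TwoRoundTest} is valid, and it rejects with probability at least $1-\beta$ whenever $P^{(1)},P^{(2)}\in\cP$ and $\delta^2\ge C\ra\log^4n$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds and the optimal budget}

The \emph{risk at $\delta_0$} of a procedure is its largest type I error over $P^{(1)}=P^{(2)}\in\cP$ plus its largest type II error over pairs in $\cP$ with $\delta\ge\delta_0$. In the following theorems $c>0$ is an absolute constant.

\begin{theorem}\label{thm:adlow}
Let $n$ be large and $n\rho\ge\log n$. Every adaptive procedure with budget $N$ has risk at least $1/2$ at $\delta_0^2=c\min\{1,\ra\}$.
\end{theorem}

\begin{theorem}\label{thm:fixlow}
Let $n$ be large and $n\rho\ge\log n$. Every fixed-design procedure with budget $N$ has risk at least $1/2$ at $\delta_0^2=c\min\{1,\rf\}$. If $N\le\rho^{-2}/100$, it has risk at least $1/2$ at $\delta_0^2=c$.
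\end{theorem}

\begin{corollary}\label{cor}
Fix $a\in(0,1)$. Let $n$ be large, $n\rho\ge n^a$ and $C\log^3n/(\rho n^{3/2})\le\delta_0^2\le c$. The smallest budget at which risk $1/5$ can be attained at $\delta_0$ lies between $cN^*$ and $CN^*\log^6n$, where
\begin{align*}
N^*&=\rho^{-2}+\rho^{-3/2}\delta_0^{-2}+(n\rho^2\delta_0^4)^{-1}&&\text{for fixed designs},\\
N^*&=\rho^{-3/2}\delta_0^{-1}+\rho^{-1}\delta_0^{-2}+n^{-1/2}\rho^{-2}\delta_0^{-2}+(n\rho^2\delta_0^4)^{-1}&&\text{for adaptive designs}.
\end{align*}
\end{corollary}

\begin{remark}
\textbf{Fixed vs.\ adaptive designs.} Under the conditions of Corollary~\ref{cor}, and up to logarithms, adaptivity saves at most a factor $\rho^{-1/2}$ in the budget. It saves this much at constant $\delta_0$, and nothing once $N\ge n/\rho$. Fixed designs also have an abrupt transition. Below order $\rho^{-2}$ entries they miss differences of constant size, while a polylogarithmic factor more lets them detect $\delta^2\approx\rho^{1/2}+n^{-1/2}$. For an induced subgraph on $m$ vertices the barrier reads $m\rho\gtrsim1$, which is Assumption~4 of \citet{kumar2026} up to a logarithm.
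\end{remark}

The situation in the two-to-infinity norm is simpler, since the change may be confined to one unknown row.

\begin{proposition}\label{prop:row}
For large $n$, every adaptive procedure with budget $N$ has risk at least $1/2$ against the pairs in $\cP$ with $\|\Delta\|_{2\to\infty}^2\ge c\min\{n\rho^2,n^2\rho/N\}$.
\end{proposition}

\begin{remark}
\textbf{Choice of norm.} For $N=2nm$ and $m\rho\ge1$, this bound is of order $n\rho/m$. Theorem~4 of \citet{kumar2026} gives consistency at order $n\rho\log n/m$ under their assumptions. In this norm, no sampling technique can improve on their guarantee by more than a logarithm.
\end{remark}

\section{Discussion}\label{sec:disc}

For well-conditioned low-rank networks with polynomially growing degrees, we have determined up to logarithms how many entries a two-sample test must read. The optimal procedures retain the idea of predicting from anchors. They differ from predictive subsampling in applying it to selected columns only, and in testing degree differences rather than comparing estimates of the whole model.

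The results have several limits. We have not determined the logarithmic factors. The adaptive upper bounds do not cover the case in which both $n\rho=n^{o(1)}$ and $N<C\rho^{-2}\log^2n$, where the number of layers would have to grow. The power guarantees use Assumption~\ref{ass2} and require $\rho$ and $\gamma$, although the level does not depend on their being correct. We count entries, as is natural when pairs must be measured or matrices processed, and access to lists of neighbors would be a different model. Finally, our constants are conservative, and we report no numerical experiments.

\begin{thebibliography}{99}\small

\bibitem[Bhadra et~al.(2025)]{bhadra2025}
S.~Bhadra, K.~Chakraborty, S.~Sengupta, and S.~N. Lahiri. A bootstrap-based method for testing similarity of matched networks. \emph{J. Comput. Graph. Statist.}, 2025.

\bibitem[Brahma et~al.(2026)]{brahma2026}
R.~Brahma, J.~Agterberg, and Y.~Chen. Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482, 2026.

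\bibitem[Chakraborty et~al.(2025)]{chakraborty2025}
K.~Chakraborty, S.~Sengupta, and Y.~Chen. Scalable estimation and two-sample testing for large networks via subsampling. \emph{J. Comput. Graph. Statist.}, 2025.

\bibitem[Conlon et~al.(2019)]{conlon2019}
D.~Conlon, J.~Fox, A.~Grinshpun, and X.~He. Online Ramsey numbers and the subgraph query problem. In \emph{Building Bridges II}. Springer, 2019.

\bibitem[Evans et~al.(2000)]{evans2000}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10:410--433, 2000.

\bibitem[Ghoshdastidar et~al.(2020)]{ghoshdastidar2020}
D.~Ghoshdastidar, M.~Gutzeit, A.~Carpentier, and U.~von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. \emph{Ann. Statist.}, 48:2208--2229, 2020.

\bibitem[Giraud et~al.(2019)]{giraud2019}
C.~Giraud, Y.~Issartel, L.~Leh\'ericy, and M.~Lerasle. Pair-matching: link prediction with adaptive queries. arXiv:1905.07342, 2019.

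\bibitem[Goldreich(2014)]{goldreich2014}
O.~Goldreich. On multiple input problems in property testing. In \emph{APPROX/RANDOM}, 2014.

\bibitem[Goldreich and Ron(2002)]{goldreich2002}
O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 32:302--343, 2002.

\bibitem[Huleihel et~al.(2021)]{huleihel2021}
W.~Huleihel, A.~Mazumdar, and S.~Pal. Random subgraph detection using queries. arXiv:2110.00744, 2021.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jin et~al.(2024)]{jin2024}
J.~Jin, Z.~T. Ke, S.~Luo, and Y.~Ma. Optimal network pairwise comparison. arXiv:2408.06987, 2024.

\bibitem[Kumar et~al.(2026)]{kumar2026}
A.~Kumar, M.~Tang, and S.~Sengupta. Predictive subsampling for scalable inference in large networks. arXiv:2602.16041, 2026.

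\bibitem[Levin et~al.(2021)]{levin2021}
K.~Levin, F.~Roosta, M.~Tang, M.~W. Mahoney, and C.~E. Priebe. Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem[Lofgren et~al.(2016)]{lofgren2016}
P.~Lofgren, S.~Banerjee, and A.~Goel. Personalized PageRank estimation and search: a bidirectional approach. In \emph{WSDM}, 2016.

\bibitem[Rubin-Delanchy et~al.(2022)]{rubin2022}
P.~Rubin-Delanchy, J.~Cape, M.~Tang, and C.~E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. \emph{J. R. Stat. Soc. B}, 84:1446--1473, 2022.

\bibitem[Tang et~al.(2017)]{tang2017}
M.~Tang, A.~Athreya, D.~L. Sussman, V.~Lyzinski, Y.~Park, and C.~E. Priebe. A semiparametric two-sample hypothesis testing problem for random graphs. \emph{J. Comput. Graph. Statist.}, 26:344--354, 2017.

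\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem[Yun and Prouti\`ere(2014)]{yun2014}
S.-Y. Yun and A.~Prouti\`ere. Community detection via random and adaptive sampling. In \emph{COLT}, 2014.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}
\setcounter{section}{1}
\numberwithin{equation}{section}

We first collect the lemmas for the upper bounds and prove Theorems~\ref{thm:fixup} and~\ref{thm:adup}. The lower bounds follow. Throughout, $n$ is large. We repeatedly use the fact that a sum of $s$ values drawn without replacement has variance at most $s$ times their population mean square.

\begin{result}[Matrix Bernstein inequality, \citealp{tropp2012}]\label{res:bern}
Let $X_k$ be finitely many independent centered symmetric $m\times m$ matrices with $\|X_k\|\le1$ and $\|\sum_k\E X_k^2\|\le\sigma^2$. For $t>0$,
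\[
\prob\Bigl(\Bigl\|\sum_kX_k\Bigr\|\ge t\Bigr)\le2m\exp\Bigl(-\frac{t^2}{2\sigma^2+2t/3}\Bigr).
\]
\end{result}

\begin{lemma}\label{lem:w}
Let $P^{(1)}\ne P^{(2)}$ belong to $\cP$. There are a vector $w$ with $\|w\|_n=1$, a number $\lambda$ with $|\lambda|\ge\gamma\delta/\sqrt2$, and $g\in\{1,2\}$ such that $\Delta w=n\rho\lambda w$ and such that $T:=P^{(g)}/(n\rho)$ satisfies
\[
\|T^\ell w\|_n\ge\gamma^\ell/2,\qquad \max_i|(T^\ell w)_i|\le1\qquad(\ell\ge1).
\]
\end{lemma}

\begin{proof}
The matrix $\Gamma:=\Delta/(n\rho)$ has Frobenius norm $\delta$ and rank at most $2\gamma^{-2}$. Its eigenvalue $\lambda$ of largest modulus therefore satisfies $|\lambda|\ge\gamma\delta/\sqrt2$. Let $w$ be a corresponding normalized eigenvector, and let $\Pi_g$ be the projection onto the range of $P^{(g)}$. Since $(I-\Pi_1)\Gamma(I-\Pi_2)=0$, we have $\Gamma=\Pi_1\Gamma+(I-\Pi_1)\Gamma\Pi_2$. Hence
\[
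|\lambda|=|\langle w,\Gamma w\rangle_n|\le|\lambda|\,(\|\Pi_1w\|_n+\|\Pi_2w\|_n).
\]
Choose $g$ with $\|\Pi_gw\|_n\ge1/2$. The first bound follows from Assumption~\ref{ass2}. The second follows from Assumption~\ref{ass1}, which gives $\max_i|(Tx)_i|\le\|x\|_n$ for all $x$.
\end{proof}

We keep $w,\lambda,g,T$ fixed in the upper bound proofs and write $A,P$ for $A^{(g)},P^{(g)}$. A feature is \emph{$\kappa$-good} if $|\avg_U(w\varphi)|\ge\kappa$.

\begin{lemma}\label{lem:samp}
Let $O\subset V$ be a fixed set with $|O|\le\varepsilon n$, and let $S$ be a uniform $s$-subset of $V\setminus O$. For every $\psi\in\R^n$,
\[
\E\avg_S\psi^2\le2\|\psi\|_n^2,\qquad \E|\avg_S\psi-\avg_V\psi|\le C(\sqrt\varepsilon+s^{-1/2})\|\psi\|_n .
\]
\end{lemma}

\begin{proof}
The first bound holds because $|V\setminus O|\ge n/2$. It gives $\var(\avg_S\psi)\le2\|\psi\|_n^2/s$. By Cauchy--Schwarz, $n^{-1}\sum_{i\in O}|\psi_i|\le\sqrt\varepsilon\|\psi\|_n$, so the bias is at most $C\sqrt\varepsilon\|\psi\|_n$.
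\end{proof}

\begin{lemma}\label{lem:spec}
Given $\beta$, let $C_0$ be sufficiently large and $\varepsilon$ sufficiently small, and suppose that $m\le p$. With probability at least $1-\beta$, some spectral feature is $\kappa$-good for $\kappa=\gamma^5/80$.
\end{lemma}

\begin{proof}
Put $\eta_0=\gamma^4/40$. Given $S$, apply Result~\ref{res:bern} with $\sigma^2=m\rho$ and $t=\eta_0m\rho/2$. The diagonal of $P_S$ has norm at most $\rho$. Thus, if $C_0\ge24/\eta_0^2$, then $\|A_S-P_S\|\le\eta_0m\rho$ with probability at least $1-2/n$.

Let $y=(Tw)_S/\sqrt m$ and $y'=(T^2w)_S/\sqrt m$, both of norm at most one. Then $y'^\top P_Sy/(m\rho)$ is the average over $S\times S$ of the kernel $(T^2w)_l(P_{ll'}/\rho)(Tw)_{l'}$. This kernel is bounded by one, and its average over $V\times V$ is $\|T^2w\|_n^2\ge\gamma^4/4$. The sample average has bias and variance $O(1/m)$. Indeed, two terms with four distinct indices have covariance $O(1/n)$, and the other pairs form a fraction $O(1/m)$. With probability $1-o(1)$ we therefore have
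\[
y'^\top A_Sy/(m\rho)\ge\gamma^4/8-\eta_0=\gamma^4/10 .
\]
Let $\hat U$ be the matrix of the $d$ selected eigenvectors. As $P_S$ has rank at most $d$, Weyl's inequality bounds the other eigenvalues of $A_S$ in modulus by $\eta_0m\rho$. Also $\|A_S\|\le2m\rho$. Consequently $\gamma^4/10\le2\|\hat U^\top y\|+\eta_0$, and some column $\hat u$ satisfies $|\hat u^\top y|\ge\gamma^4/(40\sqrt d)\ge2\kappa$.

Condition on $S$ and $A_S$, and put $\bar\varphi_j=P_{j,S}\hat u/(\rho\sqrt m)\in[-1,1]$ for $j\in V$. Then $\avg_V(w\bar\varphi)=\hat u^\top y$. For $j\in U$, the unclipped quantity in \eqref{eq:spec} has mean $\bar\varphi_j$ and variance at most $1/(m\rho)$. Clipping can only bring it closer to $\bar\varphi_j$. By Lemma~\ref{lem:samp},
\[
\E|\avg_U(w\varphi)-\hat u^\top y|\le C\bigl(\sqrt\varepsilon+p^{-1/2}+(m\rho)^{-1/2}\bigr).
\]
Markov's inequality completes the proof.
\end{proof}

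\begin{lemma}\label{lem:snow}
Given $\beta,\gamma,a$, there are $q$ and $\eta$ such that the following holds for every fixed $\varepsilon\le\eta^2$. Suppose that $n\rho\ge n^a$, $\rho\le\eta^{4h+1}$ and $M_0\ge1$. With probability at least $1-\beta$, some snowball feature is $\kappa$-good for $\kappa=\eta\gamma^{L+1}/8$.
\end{lemma}

\begin{proof}
Put $b_\ell=\rho|V_\ell|$ and $B_\ell=b_1\cdots b_\ell$, with $B_0=1$. The hypotheses imply that $\nu$ and $\eta/(\rho\nu)$ both lie in $[\eta^{-2h},n]$. For small $\eta$, \eqref{eq:layers} then gives
\begin{equation}\label{eq:b}
b_\ell\ge\eta^{-2}\quad(\ell\le L+1),\qquad \eta\le\rho B_L\le2\eta,\qquad |V_\ell|\le2n^{1-a/2}\quad(\ell\le L).
\end{equation}
In particular, the roots and layers fit in the anchor pool.

By Lemma~\ref{lem:w}, a fraction at least $3\gamma^{2L+2}/16$ of the vertices $v$ satisfy $|(T^{L+1}w)_v|\ge\gamma^{L+1}/4$. Choose $q$ so that some root does with probability at least $1-\beta/2$. Condition on the roots, fix such a $v$, and reveal the layers and the sets $J_\ell$ one at a time.

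Given $J_{\ell-1}$ and $V_\ell$, the vertices $j\in V_\ell$ enter $J_\ell$ independently, with probabilities $\pi_j=1-\prod_{l\in J_{\ell-1}}(1-P_{jl})$. Writing $x=|J_{\ell-1}|$, we have
\[
\pi_j\le x\rho,\qquad 0\le\sum_{l\in J_{\ell-1}}P_{jl}-\pi_j\le x^2\rho^2 .
\]
Thus $\E|J_\ell|\le b_\ell\E x$ and $\E|J_\ell|^2\le b_\ell^2\E x^2+b_\ell\E x$. By induction, $\E|J_\ell|\le B_\ell$ and $\E|J_\ell|^2\le2B_\ell^2$.

Let $\psi$ be a fixed vector with $\|\psi\|_n\le1$. Conditionally on the first $\ell-1$ steps,
\[
\E\Bigl|\sum_{j\in J_\ell}\psi_j-b_\ell\sum_{l\in J_{\ell-1}}(T\psi)_l\Bigr|
\le C\Bigl\{\sqrt{b_\ell x}+b_\ell x^2\rho+b_\ell x\bigl(\sqrt\varepsilon+|V_\ell|^{-1/2}\bigr)\Bigr\}.
\]
The first term bounds the fluctuation around $\sum_{j\in V_\ell}\psi_j\pi_j$. The second is the cost of replacing $\pi_j$ by $\sum_lP_{jl}$. Both use the first part of Lemma~\ref{lem:samp}. The third comes from the second part of that lemma, applied to $j\mapsto\psi_j\sum_lP_{jl}$. This vector has $\|\cdot\|_n$-norm at most $x\rho$ and average $\rho\sum_l(T\psi)_l$.

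Divide by $B_\ell$ and take expectations. By \eqref{eq:b}, the right side becomes at most $C(B_\ell^{-1/2}+\rho B_{\ell-1}+\eta)\le C\eta$, with an absolute constant. Taking $\psi=T^{L+1-\ell}w$ and summing over $\ell=1,\dots,L+1$ gives
\[
\E\Bigl|\frac{\avg_U(w\varphi)}{\rho B_L}-(T^{L+1}w)_v\Bigr|\le C(L+1)\eta .
\]
For small $\eta$, the error is at most $\gamma^{L+1}/8$ with probability at least $1-\beta/2$. Since $\rho B_L\ge\eta$, the feature is then $\kappa$-good.
\end{proof}

\begin{lemma}\label{lem:block}
\begin{itemize}
\item[(a)] If $P^{(1)}=P^{(2)}$, Algorithm~\ref{alg:block} rejects with probability at most $\alpha$.
\item[(b)] Let $P^{(1)},P^{(2)}\in\cP$. Suppose that some feature is $\kappa$-good with probability at least $1-\beta$, and that $\varepsilon\le(\beta\gamma\kappa)^2/50$. There is $C_1=C_1(\alpha,\beta,\gamma,\kappa,|\Phi|)$ such that, if
\begin{equation}\label{eq:cond}
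t_0\rho\ge C_1\qquad\text{and}\qquad\rho t_0\sqrt{k_0}\,\delta^2\ge C_1\log^2n,
\end{equation}
then Algorithm~\ref{alg:block} rejects with probability at least $1-8\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on all random subsets, all entries outside $R\times U$, and the values $|D_{ij}|$ on $R\times U$. This fixes the features and the $W_{is}$, while the nonzero $D_{ij}$ on $R\times U$ are independent fair signs. Hoeffding's inequality gives $\prob(Z_{is}^2>2xW_{is})\le2e^{-x}$, so the scans contribute at most $\alpha/2$. The variables $Z_{i0}^2-W_{i0}$ are independent and centered, with variances at most $2W_{i0}^2$. By Chebyshev's inequality, the sums also contribute at most $\alpha/2$.

(b) Constants in this part do not depend on $C_1$.

\emph{Step 1: a good feature gives a signal in the rows.} The sets $U$ and $V\setminus R$ are marginally uniform. By Markov's inequality, each of the bounds
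\begin{equation}\label{eq:markov}
\|w1_{V\setminus R}\|_n^2\le2\varepsilon/\beta,\qquad \frac1p\sum_{j\in U}\sum_{i\in V}\Delta_{ij}^2\le n\rho^2\delta^2/\beta
\end{equation}
holds with probability at least $1-\beta$. Condition on the ordering and on the entries outside $R\times U$. Assume that \eqref{eq:markov} holds and that $\varphi$ is $\kappa$-good. Put
\[
\mu_i=\frac1{p\rho}\sum_{j\in U}\Delta_{ij}\varphi_j\in[-1,1],\qquad i\in V.
\]
Then $\langle w,\mu\rangle_n=\lambda\avg_U(w\varphi)$, and \eqref{eq:markov} gives $\|\mu\|_n\le\delta/\sqrt\beta$. Hence
\[
\|\mu1_R\|_n\ge|\langle w,\mu\rangle_n|-\|w1_{V\setminus R}\|_n\|\mu\|_n\ge\gamma\kappa\delta/\sqrt2-\sqrt{2\varepsilon}\,\delta/\beta\ge\gamma\kappa\delta/2 .
\]
Thus $\sum_{i\in R}\mu_i^2\ge\kappa_1n\delta^2$, where $\kappa_1=\gamma^2\kappa^2/4$. Call a row \emph{light} if $\mu_i^2\le\sigma_0:=\beta\kappa_1k_0\delta^2/8$, and \emph{heavy} otherwise. One of the two types carries at least half of this sum.

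\emph{Step 2: light rows.} Suppose that the light rows do. The sum of $\mu_i^2$ over the light rows in $R_0$ has mean at least $\kappa_1k_0\delta^2/2$, and variance at most $\sigma_0$ times its mean. So $\sum_{i\in R_0}\mu_i^2\ge\kappa_1k_0\delta^2/4$ with probability at least $1-\beta$.

Put $\zeta_i=\sum_{j\in U_0}\Delta_{ij}\varphi_j$, whose mean over $U_0$ is $t_0\rho\mu_i$. By \eqref{eq:markov} and $|R|\ge n/2$,
\[
\E\sum_{i\in R_0}(\zeta_i-t_0\rho\mu_i)^2\le\E\sum_{R_0\times U_0}\Delta_{ij}^2\le2k_0t_0\rho^2\delta^2/\beta .
\]
Since $t_0\ge C_1$, two applications of Markov's inequality give
\[
\Lambda:=\sum_{i\in R_0}\zeta_i^2\ge ck_0t_0^2\rho^2\delta^2,\qquad\sum_{R_0\times U_0}\Delta_{ij}^2\le\Lambda/2,
\]
except with a further probability $2\beta$.

Condition on such $R_0,U_0$, and let $Q=\sum_{i\in R_0}(Z_{i0}^2-W_{i0})$. The $i$th summand is $\sum_{j\ne j'}X_jX_{j'}$, where the $X_j=D_{ij}\varphi_j$ are independent with $|\E X_j|\le\rho$ and $\E X_j^2\le2\rho$. Its mean is $\zeta_i^2-\sum_j\Delta_{ij}^2\varphi_j^2$, and its variance is
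\[
4\sum_j\var(X_j)(\zeta_i-\E X_j)^2+2\sum_{j\ne j'}\var(X_j)\var(X_{j'})\le8t_0\rho(|\zeta_i|+\rho)^2+8t_0^2\rho^2 .
\]
Therefore $\E Q\ge\Lambda/2$ and $\var Q\le C(t_0\rho\Lambda+k_0t_0^2\rho^2)$. Also $\E\sum_iW_{i0}^2\le Ck_0t_0^2\rho^2$. By \eqref{eq:cond}, $\Lambda\ge cC_1\sqrt{k_0}\,t_0\rho$. For large $C_1$, Chebyshev's and Markov's inequalities show that $Q\ge\Lambda/4$ and that the threshold for $Q$ is below $\Lambda/4$, except with probability $2\beta$.

\emph{Step 3: heavy rows.} Suppose instead that the heavy rows carry half of the sum. By \eqref{eq:cond}, $\sigma_0\ge c/n$, so their values $\mu_i^2$ fall into $O(\log n)$ dyadic classes. There are therefore $\sigma\in[\sigma_0,1]$ and $R'\subset R$ with
\[
\mu_i^2\ge\sigma\quad(i\in R'),\qquad |R'|\sigma\ge cn\delta^2/\log n .
\]
Let $s\ge0$ be the smallest integer with $2^sk_0\ge\min\{n,n\log(1/\beta)/|R'|\}$. Then $s\le\lceil\log_2n\rceil$. Since $k_0\le C\sigma/\delta^2$, we also have $2^sk_0\le C\sigma\log n/\delta^2$. It follows from \eqref{eq:cond} that
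\[
2^{-s}t_0\rho\sigma\ge ck_0t_0\rho\delta^2/\log n\ge cC_1\log n .
\]
In particular, this scale is not discarded, and $t_s\rho\sigma\ge cC_1\log n$.

The set $R_s$ meets $R'$ with probability at least $1-\beta$. Fix $i\in R_s\cap R'$. Over $U_s$ and the edges, $Z_{is}$ has mean $t_s\rho\mu_i$ and variance at most $3t_s\rho$, and $\E W_{is}\le2t_s\rho$. Except with probability $2\beta$, we thus have $Z_{is}^2\ge t_s^2\rho^2\sigma/4$ and $W_{is}\le2t_s\rho/\beta$. The logarithm in the scan threshold is at most $2\log n$, so the scan rejects when $C_1$ is large.

In either case the failure probabilities add up to at most $8\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixup}}

We use Lemmas~\ref{lem:spec} and~\ref{lem:block} with $\beta/9$ in place of $\beta$. Choose $C_0$, then $\varepsilon$, then $c_0$, and finally the constant $C$ of the theorem. The range of $N$ gives $n\rho\ge\sqrt C\log n$. Hence $m\le p$ and $1\le k_0\le\max\{2/\rho,N'/p\}\le n/2$. The number of entries read is at most
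\[
m^2+4mt_0+2k_0t_0(\log_2n+2),
\]
which is at most $N$ by \eqref{eq:fixpar} when $c_0$ is small and $C$ is large. The level follows from Lemma~\ref{lem:block}(a).

For the power, $t_0\rho\ge\min\{p\rho,\rho^2N'/2\}\ge C_1$, and
\[
\rho t_0\sqrt{k_0}\ge\rho\sqrt{N't_0/2}\ge c\min\{\rho\sqrt{nN'},\,\rho^{3/2}N'\}\ge\frac{c}{\rf\log n}.
\]
Thus \eqref{eq:cond} holds when $\delta^2\ge C\rf\log^3n$. \qed

\subsection{Proof of Theorem~\ref{thm:adup}}

Stopping early can only prevent a rejection, so validity follows from Lemma~\ref{lem:block}(a). We again use the lemmas with $\beta/9$ in place of $\beta$. It remains to verify \eqref{eq:cond} and to bound the probability of stopping by $\beta/9$.

(a) Choose $q$ and $\eta$ by Lemma~\ref{lem:snow}. Since $\kappa$ does not depend on $\varepsilon$, we can next choose $\varepsilon$ as required by Lemma~\ref{lem:block}, and then $c_0$. Thinning the edges preserves $H_0$, $\gamma$ and $\delta$, and changes $\ra$ by a bounded factor. So assume that $\rho\le\rho_0$. As $\delta\le1$, we may also assume that $C\ra\log^3n\le1$, which gives $M\ge C\log^3n$.

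We have $N'\le N/\log n$, so $k_0\le n/2$. Moreover $t_0\rho\ge C_1$, and
\[
\rho t_0\sqrt{k_0}\ge c\min\{\rho N',\,\rho\sqrt{nN'}\}\ge\frac c{\ra\log n}.
\]
Thus \eqref{eq:cond} holds.

The blocks contain at most $CM_0/\rho$ entries, so $\E|K_{L+1}|\le CM_0$. Given the ordering, the different pairs of consecutive layers use disjoint sets of entries, which are also disjoint from the blocks. Use the notation of Lemma~\ref{lem:snow}. For each root and network, the expected numbers of entries read in lines 4, 5 and 6 of Algorithm~\ref{alg:snow} are at most
\[
\sum_{\ell\le h}\frac{B_\ell}\rho\le\frac{C\nu}\rho,\qquad
CM_0\sum_{\ell=h+1}^L\frac{b_\ell\cdots b_L}\rho\le\frac{CM_0}{\rho^2\nu},\qquad
CM_0B_L\le\frac{CM_0}\rho,
\]
respectively. By the definitions of $\nu$ and $M$, the expected total cost is at most
\[
C\bigl(\sqrt{M_0}\,\rho^{-3/2}+M_0/\rho\bigr)\le C\sqrt{c_0}\,N,
\]
where $C$ does not depend on $c_0$. For small $c_0$, Markov's inequality bounds the probability of stopping by $\beta/9$.

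(b) Here $M=N\rho$, and $m\le p$ as in the previous proof. The expected number of discordant columns is at most $C\rho N'\log n$, and each costs $2m$ entries. The expected total cost is therefore at most $m^2+Cc_0N$. This is at most $\beta N/9$ when $c_0$ is small and the constant of the theorem is large. Finally, $k_0\le n/2$, $t_0\rho\ge C_1$, and $\rho t_0\sqrt{k_0}\ge c\min\{\rho N',\rho\sqrt{nN'}\}\ge c/(\ra\log^2n)$. Lemmas~\ref{lem:spec} and~\ref{lem:block} apply. \qed

\subsection{Proof of Theorem~\ref{thm:adlow}}

\paragraph{The priors.} Let $x_i,z_i$, $i\in V$, be independent fair signs, and let $0<\theta\le1/4$. Put $y_i=(1+\theta z_i)x_i$ and
\[
P[y]:=\frac\rho2\Bigl(11^\top+\frac18yy^\top\Bigr).
\]
Under the null prior, $P^{(1)}=P^{(2)}=P[x]$. Under the alternative prior, $P^{(1)}=P[x]$ and $P^{(2)}=P[y]$.

The entries of $P[y]$ lie in $[3\rho/8,5\rho/8]$. If $|\avg_Vy|\le1/4$, the Gram matrix of $1$ and $y/\sqrt8$ under $\langle\cdot,\cdot\rangle_n$ has determinant at least $1/16$ and trace at most $5/4$. Both nonzero eigenvalues of $P[y]$ are then at least $n\rho/40$. The same holds for $x$. By Chebyshev's inequality, the matrices belong to $\cP$ with probability $1-O(1/n)$.

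At least half of the ordered pairs $(i,j)$ have $z_i=z_j$, and for these $|\Delta_{ij}|\ge7\rho\theta/64$ under the alternative. So $\delta\ge\theta/16$. To show that a procedure has risk at least $1/2$ at $\theta/16$, it therefore suffices to bound the total variation distance between the laws of its output under the two priors by $1/4$.

\paragraph{A representation of the entries.} Index the entries by $e=(g,\{i,j\})$, and regard sets of entries as multigraphs on $V$. Given $x$ and $z$, generate the following variables independently for each $e$:
\begin{itemize}
\item $G_e\sim\mathrm{Bernoulli}(\rho)$. We call $e$ a \emph{candidate} if $G_e=1$.
\item A sign $\tau_e$, which equals $1$ with probability $1/2$ and is a fair sign otherwise.
\item A sign $\xi_e$, whose mean is $(1+\theta z_i)(1+\theta z_j)/4$ if $g=2$ and the alternative holds, and is $1/4$ in all other cases.
\end{itemize}
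Let $Y_e=x_ix_j\tau_e\xi_e$. Then $G_e1\{Y_e=1\}$ has the law of the entry. We strengthen the procedure by answering each query with $G_e$ and, for a candidate, $Y_e$. We may assume that it never repeats a query. The hypotheses now differ only in the law of $\xi$.

\begin{lemma}\label{lem:info}
Let $H$ be a fixed set of entries, in which vertex $i$ has degree $\deg_i$. An agent, whose internal randomness is independent of $(z,\xi)$, adaptively reads distinct variables $\xi_e$ with $e\in H$. Let $K_i$ be the number of those read for which $e$ contains $i$. The laws $Q_0,Q_1$ of its transcript under the two priors satisfy
\[
\KL(Q_1\|Q_0)\le2\sum_i\min\{\theta^2,\theta^4\deg_i\}\,\E_1K_i .
\]
\end{lemma}

\begin{proof}
All expectations are under the alternative. Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ answers, and put $\bar z_i(t)=\E[z_i\mid\mathcal F_t]$. Suppose that the $t$th variable read is $e_t=(g,\{i,j\})$. Under the null its conditional mean is $1/4$. Under the alternative, the conditional mean differs from this by at most $(\theta|\bar z_i(t-1)|+\theta|\bar z_j(t-1)|+\theta^2)/4$. We bound each conditional divergence by the corresponding $\chi^2$ divergence. The chain rule then gives
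\begin{equation}\label{eq:chain}
\KL(Q_1\|Q_0)\le\sum_i\bigl(\theta^2a_i+\theta^4\E K_i\bigr),\qquad a_i:=\E\sum_t1\{i\in e_t\}\,\bar z_i(t-1)^2 .
\end{equation}
Clearly $a_i\le\E K_i$. We claim that also $a_i\le\theta^2\deg_i\E K_i$.

Let $\tilde z_i(t)=\E[z_i\mid\mathcal F_t,(z_j)_{j\ne i}]$. The event $\{i\in e_t\}$ is $\mathcal F_{t-1}$-measurable, so by Jensen's inequality replacing $\bar z_i$ with $\tilde z_i$ can only increase $a_i$. The process $\tilde z_i$ is a bounded martingale that starts at zero and moves only when an entry containing $i$ is read. Since $\xi_e$ takes two values, such a move has conditional variance
\[
\frac{\mathrm{cov}(z_i,\xi_e)^2}{\var(\xi_e)}\le\frac{(5\theta/16)^2}{3/4}\le\theta^2,
\]
where the moments are conditional on the past and on $(z_j)_{j\ne i}$. Its final value therefore has second moment at most $\theta^2\E K_i$. By optional stopping, the same bound holds for its value just before the $r$th reading at $i$, on the event that this reading occurs. There are at most $\deg_i$ values of $r$, which proves the claim. Substitute both bounds in \eqref{eq:chain}, noting that $K_i=0$ if $\deg_i=0$.
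\end{proof}

\begin{lemma}\label{lem:sim}
For every adaptive procedure with budget $N$ there is an agent that knows $G$, reads only variables $\xi_e$ of candidates, and reproduces the conditional law of the procedure's output given $(G,z,\xi)$. Under either prior, it reads at most $24\max\{M,1\}$ variables in expectation.
\end{lemma}

\begin{proof}
The agent runs the procedure and answers non-candidates from $G$. Call a vertex \emph{touched} once it belongs to a candidate that has been queried. A queried candidate is \emph{closing} if both endpoints were already touched, and is a \emph{tree entry} otherwise. If neither endpoint was touched, designate one as a \emph{source} and regard it as touched first. Each tree entry $e$ then joins a touched \emph{parent} $i$ to an untouched \emph{child} $j$.

Given $(G,z,\xi)$, the previous answers, and the values of $x$ at touched vertices, the sign $x_j$ is fair and $\tau_e$ is independent of it. By the definition of $\tau_e$, the pair $(Y_e,x_j)$ can therefore be generated as follows:
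\begin{quote}
Draw $Y_e$ as a fair sign and toss a fair coin. On heads set $x_j=Y_e\xi_ex_i$. On tails draw $x_j$ as a new fair sign.
\end{quote}
The answer $Y_e$ involves neither the coin nor $\xi_e$. The agent returns it at once, and postpones the toss until $x_j$ is needed.

Values of $x$ are needed only for a closing entry $e$ on a pair $\{i,j\}$. In that case the agent evaluates $x_i$ and $x_j$, reads $\xi_e$, draws $\tau_e$, and returns $x_ix_j\tau_e\xi_e$. It evaluates a vertex as follows.
\begin{itemize}
\item If the value has already been computed, it uses that value.
\item If the vertex is a source, it draws a fair sign.
\item Otherwise it tosses the postponed coin. On tails it draws a fair sign. On heads it reads the $\xi$ of the tree entry to the parent, evaluates the parent, and applies the formula above.
\end{itemize}
This changes only the order in which independent variables are exposed, so the simulation is exact. No $\xi_e$ is read twice. The number of readings in one evaluation is at most the number of initial heads in a sequence of new fair tosses, which has mean one. Each closing entry thus costs at most three readings in conditional expectation.

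It remains to count closing entries, now averaging over $G$ as well. Each query is a candidate with probability $\rho$, independently of the previous answers. The number $X$ of candidates found is therefore dominated by a $\mathrm{Binomial}(N,\rho)$ variable, and the expected number of closing entries is at most $N\rho$. It also equals $\rho$ times the expected number of queries made between two already touched vertices. There are at most $2X$ touched vertices, and hence at most $4X^2$ such queries. The expected number of closing entries is thus at most
\[
\min\{N\rho,\ 4\rho(N^2\rho^2+N\rho)\}\le8\max\{M,1\}.\qedhere
\]
\end{proof}

\paragraph{Conclusion.} Each degree in the candidate multigraph is binomial with mean at most $2n\rho$. As $n\rho\ge\log n$, Chernoff's inequality shows that all degrees are at most $12n\rho$ with probability at least $1-n^{-7}$. Call this event $\mathcal E$.

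Condition on $G$, which is independent of $(z,\xi)$, and apply Lemma~\ref{lem:info} to the agent of Lemma~\ref{lem:sim}, with $H$ the set of candidates. Write $\KL_G$ for the conditional divergence and $M_1=\max\{M,1\}$. Since $\sum_iK_i$ is twice the number of readings,
\[
\E[1_{\mathcal E}\KL_G]\le CM_1\min\{\theta^2,n\rho\,\theta^4\}.
\]
By Pinsker's and Jensen's inequalities, the total variation distance between the outputs is at most $n^{-7}+(\E[1_{\mathcal E}\KL_G]/2)^{1/2}$. It is at most $1/4$ if
\[
\theta^2=c\max\Bigl\{\frac1{M_1},\frac1{\sqrt{M_1n\rho}}\Bigr\}
\]
with $c$ small. This value is at most $c$ and at least $(c/2)\min\{1,\ra\}$. \qed

\subsection{Proof of Theorem~\ref{thm:fixlow}}

We use the same priors and representation. A random design is independent of the data, so we may condition on it. Let $F_{ij}\in\{0,1,2\}$ be the number of entries read on the pair $\{i,j\}$, and let $f_i=\sum_jF_{ij}$. Then
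\[
\sum_if_i\le2N,\qquad\|F\|_F^2\le4N,\qquad\tr F^\ell\le(4N)^{\ell/2}\quad(\ell\ge2).
\]
In this proof, ``candidate'' means a candidate belonging to the design.

Suppose first that $N\le\rho^{-2}/100$. The probability that the candidates contain a cycle, counting two parallel entries as a cycle, is at most
\[
\sum_{\ell\ge2}\rho^\ell\tr F^\ell\le\sum_{\ell\ge2}(2\rho\sqrt N)^\ell\le1/20 .
\]
On a forest, the products $x_ix_j$ over the edges are independent fair signs. Hence so are the answers $Y_e$, under both priors. The total variation distance is at most $1/20$ even for $\theta=1/4$, which proves the theorem for these $N$.

Now let $N>\rho^{-2}/100$. Let $H$ consist of the candidates both of whose endpoints belong to at least two candidates. Each candidate outside $H$ has an endpoint that occurs in no other candidate. Given $G$, the answers outside $H$ are therefore independent fair signs, independent of the answers on $H$. An agent can simulate all the data by reading $(\xi_e)_{e\in H}$. Lemma~\ref{lem:info}, with $K_i=\deg_i$, gives
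\[
\KL_G\le2\theta^4\sum_i\deg_i^2 .
\]

The sum counts the ordered pairs $(e,e')$ in $H$ together with a common endpoint $i$. Pairs with $e=e'$ contribute at most $2N\rho$ in expectation, and parallel pairs contribute at most $2N\rho^2$. In the remaining case the other endpoints $j,j'$ are distinct. For both entries to be in $H$, they must be candidates, and one of the following must hold:
\begin{itemize}
\item some entry on $\{j,j'\}$ is a candidate;
\item each of $j$ and $j'$ belongs to a further candidate that is not on $\{j,j'\}$.
\end{itemize}
The two requirements in the second event involve disjoint sets of entries, and neither event involves $e$ or $e'$. With $\omega_j=\min\{1,\rho f_j\}$, the probability that $e,e'\in H$ is thus at most $\rho^2(\rho F_{jj'}+\omega_j\omega_{j'})$. Since $\|\omega\|^2\le\sum_j\rho f_j\le2N\rho$, we obtain
\[
\E\sum_i\deg_i^2\le4N\rho+\rho^3\tr F^3+\rho^2\|F\omega\|^2\le4N\rho+8N^{3/2}\rho^3+8N^2\rho^3\le CN^2\rho^3 .
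\]
By Pinsker's inequality, the risk is at least $1/2$ at $\delta_0^2=c\min\{1,1/(N\rho^{3/2})\}$. Theorem~\ref{thm:adlow} and $M\le N\rho$ give the same conclusion at $\delta_0^2=c\min\{1,1/(\rho\sqrt{nN})\}$. The larger of these two values is at least $(c/2)\min\{1,\rf\}$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Suppose that risk $1/5$ is attained at $\delta_0$ with budget $N$. For a fixed design, Theorem~\ref{thm:fixlow} gives $N>\rho^{-2}/100$ and $\rf\le C\delta_0^2$, whence $N\ge cN^*$. For an adaptive design, Theorem~\ref{thm:adlow} gives $M\ge c\{\delta_0^{-2}+(n\rho\delta_0^4)^{-1}\}$. Since $N=\max\{M/\rho,\sqrt M\rho^{-3/2}\}$, we again have $N\ge cN^*$.

Conversely, apply Theorems~\ref{thm:fixup} and~\ref{thm:adup}(a) with $\alpha=\beta=1/10$ and budget $\min\{n^2,\lceil CN^*\log^6n\rceil\}$. If the second term is the smaller, their conditions follow by substitution. If the budget is $n^2$, both $\rf$ and $\ra$ are at most $2/(\rho n^{3/2})$, and the conditions follow from $n\rho\ge n^a$ and the lower bound on $\delta_0$. \qed

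\subsection{Proof of Proposition~\ref{prop:row}}

Fix a sign vector $x$ with $|\sum_ix_i|\le1$, and take $P^{(1)}=P^{(2)}=P[x]$ as the null. Some vertex $i$ is contained in at most $2N/n$ of the entries read, in expectation under this null. As the alternative, replace $x_i$ by $(1+\theta)x_i$ in the second network, where $\theta\le1/4$. Both matrices belong to $\cP$, and $\|\Delta\|_{2\to\infty}^2\ge(n-1)\rho^2\theta^2/256$.

An entry containing $i$ contributes at most $C\rho\theta^2$ to the divergence of the null from the alternative, and the other entries contribute nothing. By the chain rule, the divergence between the transcripts is at most $C\rho\theta^2N/n$. Take $\theta^2=c\min\{1,n/(N\rho)\}$ and apply Pinsker's inequality. \qed

\end{document}
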